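# On the Extension Problem for Integer-Valued L♮-convex Functions and for M♮-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige and Murota identified the integer-valued submodular integrally convex functions with the L♮-convex functions, characterized them by four-point inequalities, and showed that their conjugates are the M♮-convex functions. We prove that these characterizations have no efficient counterpart for partially defined functions. There is a constant $m$ such that it is NEXP-complete to decide whether integers prescribed at $m$ or fewer points of $\mathbf{Z}^3$, with all numbers in binary, extend to an integer-valued L♮-convex function. This holds even for data that have a submodular extension, an integrally convex extension, and a half-integral L♮-convex extension. Extension to an M♮-convex function is NEXP-complete with the same bounds on the dimension and the number of points, whether its values are integers or reals. These problems remain NEXP-hard if an error $N^{1-\delta}$ is allowed, where $N$ is the largest absolute value in the input and $\delta>0$ is fixed.

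**Keywords:** integral convexity, submodularity, conjugacy, partial functions, computational complexity.

**AMS Classifications:** 90C10; 90C27, 68Q17.

## 1 Introduction

The main classes of discrete convex functions are described by inequalities among a few function values. One might therefore expect a simple test for whether a short table of values comes from such a function. We show that there is none.

We first fix the terminology. Unless it is called real-valued, a function on $\mathbf{Z}^n$ takes values in $\mathbf{Z}\cup\{+\infty\}$. A real-valued function may also take the value $+\infty$. The set $\mathrm{dom}\,g=\{p\mid g(p)<+\infty\}$ is always assumed nonempty. A function $g$ is *submodular* if
$$g(p)+g(q)\ge g(p\vee q)+g(p\wedge q)\tag{1.1}$$
for all $p,q$, where $\vee$ and $\wedge$ denote componentwise maximum and minimum. It is *integrally convex*, in the sense of Favati–Tardella [5], if its convex envelopes on the individual unit cubes together form a convex function on $\mathbf{R}^n$. In that case $\mathrm{dom}\,g$ contains every lattice point of its convex hull.

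**Theorem 1.1 (Fujishige–Murota [6, Theorems 2.1, 2.2])** *For $g:\mathbf{Z}^n\to\mathbf{Z}\cup\{+\infty\}$ the following are equivalent.*

(a) *$g$ is submodular and integrally convex.*

(b) *$\tilde g(p_0,p)=g(p-p_0\mathbf{1})$ is submodular on $\mathbf{Z}^{n+1}$.*

(c) *For all $p,q\in\mathbf{Z}^n$,*
$$g(p)+g(q)\ge g\left(\left\lceil\frac{p+q}{2}\right\rceil\right)+g\left(\left\lfloor\frac{p+q}{2}\right\rfloor\right).\tag{1.2}$$
□

Such a function is called *L♮-convex*. We shall also use a local test for integral convexity.

**Theorem 1.2 (Favati–Tardella [5]; see also [11])** *If $\mathrm{dom}\,g$ is a box and (1.2) holds whenever $\|p-q\|_\infty=2$, then $g$ is integrally convex.* □

Let $\chi_i$ be the $i$th unit vector. Following Murota–Shioura [13], a function $f$, possibly real-valued, is *M♮-convex* if for all $z,z'\in\mathrm{dom}\,f$ and each $i$ with $z_i>z'_i$, the inequality
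$$f(z)+f(z')\ge f(z-\xi)+f(z'+\xi)\tag{1.3}$$
holds for $\xi=\chi_i$ or for some $\xi=\chi_i-\chi_j$ with $z_j<z'_j$. Up to sign, these are the strong substitutes valuations of economics [16]. The conjugate of $f$ is $f^\bullet(p)=\sup_z\{\langle p,z\rangle-f(z)\}$ for $p\in\mathbf{Z}^n$.

**Theorem 1.3 (Fujishige–Murota [6, Theorem 3.2], based on Murota [12])** *Conjugation is a bijection, in both directions, between the L♮-convex and the M♮-convex functions.* □

These theorems concern functions whose effective domain is already convex in a discrete sense. Remark 2.2 of [6] uses a function defined at two points to show that the local form of (1.2) fails as a characterization without such a hypothesis. On an arbitrary finite set $S$, the natural question is which functions $\varphi:S\to\mathbf{Z}$ are restrictions of L♮-convex or M♮-convex functions. We call $\varphi$ a *partial function*, and a function that agrees with it on $S$ an *extension*.

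For submodular set functions this question was raised by Seshadhri–Vondrák [15], who found minimal obstructions with exponentially many points. Bhaskar–Kumar [1] gave a polynomial-time algorithm when the number of points is bounded. They also showed that extension to an ordinary convex function is decidable in polynomial time.

For $n=2$, L♮-convex functions are, up to sign and coordinates, the hives of Knutson–Tao [9]. Their saturation theorem, sharpened by Karzanov [8], states that integer values on the boundary of a triangular grid have an integer extension whenever they have a real one. Large denominators do occur at vertices of the related Gelfand–Tsetlin polytopes (De Loera–McAllister [3]), in examples where the number of prescribed quantities grows.

This paper shows that three variables and a bounded number of points already give NEXP-complete problems, where NEXP denotes nondeterministic exponential time. Section 2 states the results for L♮-convex functions. Section 3 treats M♮-convex functions and rules out good characterizations. The construction is given in §4.

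## 2 Results

A partial function is given as a list of points and values in binary. Its *height* $N$ is the largest absolute value of a coordinate or a value in this list. Throughout, $m$ is a sufficiently large absolute constant, and hardness refers to polynomial-time many-one reductions.

**Theorem 2.1** *It is NEXP-complete to decide whether a partial function $\varphi$ on at most $m$ points of $\mathbf{Z}^3$ has an integer-valued L♮-convex extension. The problem remains NEXP-hard when all of the following are promised:*

(i) *$\varphi$ has a submodular extension;*

(ii) *$\varphi$ has an integrally convex extension;*

(iii) *$2\varphi$ has an L♮-convex extension.* □

Exact agreement with the data is not the source of the difficulty. The zero function has error at most $N$, so the next result cannot be extended to $\delta=0$.

**Theorem 2.2** *Fix $0<\delta<1$. For a partial function $\varphi$ of height $N$ on at most $m$ points of $\mathbf{Z}^3$, such that $2\varphi$ has an L♮-convex extension, it is NEXP-hard to distinguish between the following cases:*

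- *$\varphi$ has an integer-valued L♮-convex extension;*
- *every integer-valued L♮-convex function differs from $\varphi$ by more than $N^{1-\delta}$ at one of the points.* □

The saturation property fails by a factor that is doubly exponential in the input length.

**Theorem 2.3** *For every integer $r\ge2$ there is a partial function $\varphi$ on at most $m$ points of $\mathbf{Z}^3$, of height $r^{O(1)}$, with the following property. For a positive integer $\mu$, the function $\mu\varphi$ has an integer-valued L♮-convex extension if and only if $2^r$ divides $\mu$.* □

All three theorems come from one simulation. A *shift system* has unknowns $v(0),\dots,v(M-1)$ and two kinds of constraints. A *rule* is a family of equations
$$v(t+c_1)+v(t+c_2)=v(t+c_3)+v(t+c_4),\qquad 0\le t<\ell,\tag{2.1}$$
specified by integers $c_1,\dots,c_4$ and $\ell\ge1$ for which all indices are in range. A *pin* is a single equation $v(t)=0$ or $v(t)=1$. We assume that there is at least one pin and that no unknown is pinned twice. A *solution* is a nonnegative real vector satisfying the rules and pins.

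For a partial function put $\varphi^\bullet(z)=\max_{p\in S}\{\langle p,z\rangle-\varphi(p)\}$.

**Theorem 2.4** *Let $\Sigma$ be a shift system with $M$ unknowns and a total of $k$ rules and pins, and put $\varepsilon=1/(500k)$. In time polynomial in $k$ and $\log M$ one can compute a partial function $\varphi:S\to\mathbf{Z}$ and vectors $z_p\in\mathbf{Z}^3$ $(p\in S)$, where $S\subset\mathbf{Z}^3$, $|S|=O(k)$, and the height is $(2kM)^{O(1)}$. They have the following properties for all positive integers $\lambda,\mu$.*

(a) *$\varphi$ has a submodular extension and an integrally convex extension.*

(b) *If $\Sigma$ has a solution $v\in[0,1]^M$ with $\mu v$ integral, then $\mu\varphi$ has an L♮-convex extension.*

(c) *If some L♮-convex $g$ satisfies $|g(\lambda p)-\lambda\mu\varphi(p)|\le\varepsilon\lambda$ for all $p\in S$, then $\Sigma$ has a solution $v$ with $\mu v$ integral.*

(d) *$\varphi^\bullet(z_p)=\langle p,z_p\rangle-\varphi(p)$ for $p\in S$. If $\Sigma$ has a 0-1 solution, then some L♮-convex $g$ satisfies $g^\bullet=\varphi^\bullet$ on*
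$$S'=\{z\in\mathbf{Z}^3\mid \|z-z_p\|_\infty\le1\text{ for some }p\in S\}.$$
□

**Remark 2.1** Submodular extension alone is easy when $|S|\le m$. It suffices to extend $\varphi$ to the grid of at most $m^3$ points spanned by $S$, because composition with nondecreasing coordinate maps preserves (1.1). This is an integer program of bounded dimension, solvable in polynomial time [10]. □

**Remark 2.2** The hardness results carry over to every $n\ge3$ by placing the data in a coordinate subspace. For $n=1$, an integer-valued convex extension exists exactly when consecutive chord slopes $a,a'$ satisfy $\lceil a\rceil\le\lfloor a'\rfloor$. We do not settle the case $n=2$. □

**Remark 2.3** Encoding a whole input in the size of a fixed translation-invariant system, as in Lemma 4.1, is an idea of Gottesman–Irani [7]. Theorem 2.4 is in the spirit of the universality theorem of De Loera–Onn [4] for transportation polytopes. Here, however, a rule costs a bounded number of prescribed values, regardless of how many equations it contains. □

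## 3 Implications

### 3.1 Conjugacy

Conjugation exchanges integrality of the arguments with integrality of the slopes. As a result, the M♮-convex problem is hard even when real values are allowed.

**Theorem 3.1** *It is NEXP-complete to decide whether a partial function $\psi$ on at most $m$ points of $\mathbf{Z}^3$ has an M♮-convex extension, both for integer-valued and for real-valued extensions. Moreover, for fixed $0<\delta<1$ and $\psi$ of height $N$, it is NEXP-hard to distinguish between the following cases:*

- *$\psi$ has an integer-valued M♮-convex extension;*
- *every real-valued M♮-convex function differs from $\psi$ by more than $N^{1-\delta}$ at one of the points.*

(Proof) Restriction to $[-N,N]^3$ preserves M♮-convexity. Guess the effective domain in this box and the vector $\xi$ in each instance of (1.3). What remains is an integer or linear feasibility problem of size $N^{O(1)}$. Such problems are in NP [14], so ours are in NEXP.

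For hardness, apply Theorem 2.4 to a system $\Sigma$ from Lemma 4.1. Let $\psi$ be the restriction of $\varphi^\bullet$ to $S'$, and let $N_1$ be its height. Note that $|S'|\le27|S|$ is bounded. If $\Sigma$ has a 0-1 solution, then $\psi$ has an M♮-convex extension by (d) and Theorem 1.3.

Conversely, put $\eta=\varepsilon/(13N_1)$, and suppose that a real-valued M♮-convex $f$ satisfies $|f-\psi|\le\eta$ on $S'$. Restrict $f$ to $[-N_1,N_1]^3$. Once its domain and the vectors $\xi$ are fixed, the conditions on $f$ are finitely many rational linear inequalities. We may therefore take $f$ rational.

Fix $p\in S$ and put $h(z)=f(z)-\langle p,z\rangle$. By (d) and the definition of $\varphi^\bullet$,
$$|h(z_p)+\varphi(p)|\le\eta,\qquad h(z_p+\xi)\ge h(z_p)-2\eta\quad(\|\xi\|_\infty\le1).$$
For $z\in\mathrm{dom}\,f$ other than $z_p$, apply (1.3) to $z$ and $z_p$ in a suitable order. This gives $h(z)\ge h(z')-2\eta$ for some $z'$ closer to $z_p$ in the $\ell_1$-norm. By induction,
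$$h(z)\ge h(z_p)-2\eta\|z-z_p\|_1\ge h(z_p)-12\eta N_1.$$
Hence $|f^\bullet(p)-\varphi(p)|\le\varepsilon$.

Choose a positive integer $\lambda$ with $\lambda f$ integer-valued. Then $g=(\lambda f)^\bullet$ is L♮-convex by Theorem 1.3, and $g(\lambda p)=\lambda f^\bullet(p)$. By (c), $\Sigma$ has an integer solution.

Finally, multiply $\psi$ by $\kappa=\lceil N_1/\eta\rceil^{\lceil1/\delta\rceil}$. The height becomes at most $\kappa N_1$. If $\Sigma$ has no integer solution, every real-valued M♮-convex function now has error greater than $\kappa\eta\ge(\kappa N_1)^{1-\delta}$. □

By contrast, the existence of a real-valued extension satisfying (1.2) is decidable in deterministic exponential time. It is a linear program on the closure of $S$ under rounded midpoints. Thus, unless EXP = NEXP, the two conjugate classes have extension problems of different complexity over the reals.

### 3.2 Duality

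The separation theorem and the Fenchel-type duality of [6, Theorems 3.5, 3.6] certify an inequality between an L♮-convex and an L♮-concave function by an integral affine function. For the extension problems there are no short certificates of any kind. No unproved hypothesis is needed for this conclusion.

**Corollary 3.2** *The extension problems of Theorems 2.1 and 3.1 belong neither to NP nor to co-NP.*

(Proof) Membership in NP would give NEXP = NP, contrary to the nondeterministic time hierarchy [2]. Membership in co-NP would give NP ⊆ NEXP ⊆ co-NP. Then NP = co-NP, and again NEXP = NP. □

## 4 Proofs

**Proof of Theorem 2.1:** Restriction to $[-N,N]^3$ preserves (1.2). After guessing the effective domain we have an integer program of size $N^{O(1)}$, so the problem is in NEXP. For hardness, apply Theorem 2.4 to the systems of Lemma 4.1. Parts (b) and (c) with $\lambda=\mu=1$ show that the reduction is correct. Part (a) gives (i) and (ii), and (b) with $\mu=2$ gives (iii). □

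**Proof of Theorem 2.2:** Let $g$ be L♮-convex and $\tilde g$ as in Theorem 1.1. The function
$$\tilde p\longmapsto\sum_{j=0}^{\lambda-1}\tilde g\left(\left\lfloor\frac{\tilde p+j\mathbf{1}}{\lambda}\right\rfloor\right),\qquad \tilde p\in\mathbf{Z}^4,$$
is submodular and invariant under adding $\mathbf{1}$. Its restriction $g_\lambda$ to $p_0=0$ is therefore L♮-convex, and $g_\lambda(\lambda p)=\lambda g(p)$.

Take $\varphi$ from the preceding proof, with height $N_0$. Put $\lambda=\lceil N_0/\varepsilon\rceil^{\lceil1/\delta\rceil}$, and define $\varphi_\lambda(\lambda p)=\lambda\varphi(p)$ for $p\in S$. Then $2\varphi_\lambda$ always has an L♮-convex extension, and $\varphi_\lambda$ has one whenever $\varphi$ does. Otherwise $\Sigma$ has no integer solution, and (c) shows that every L♮-convex function has error greater than $\varepsilon\lambda\ge(\lambda N_0)^{1-\delta}$. □

**Proof of Theorem 2.3:** Divide the unknowns into two arrays $O,U$ of length $r+1$. Use the pins $O(0)=O(1)=0$ and $U(0)=1$, and the rules
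$$O(t)+O(t+2)=2O(t+1),\qquad U(t)+O(t)=2U(t+1).$$
The only solution is $O=0$, $U(t)=2^{-t}$. Now apply (b) and (c). □

**Proof of Theorem 2.4:** We normalize $\Sigma$ by Lemma 4.2. We then construct a function $g_v$ for every $v\in[0,1]^M$, whether or not it is a solution, such that
$$
\begin{array}{lcll}
v\text{ satisfies the pins}&\Longrightarrow&g_v=\varphi\text{ on }S&\text{(Lemma 4.3)},\\
\mu v\text{ is integral}&\Longrightarrow&\mu g_v\text{ is integrally convex}&\text{(Lemma 4.4)},\\
v\text{ satisfies the rules}&\Longrightarrow&g_v\text{ is submodular}&\text{(Lemma 4.5)}.
\end{array}
$$
Together with Theorem 1.1, these statements prove (b).

Any 0-1 vector satisfying the pins gives an integrally convex extension. The zero vector satisfies the rules, so $g_{\mathbf 0}$ is submodular. By Lemma 4.3, adding a suitable function of the second coordinate makes it an extension of $\varphi$, and this addition preserves submodularity. This proves (a). Parts (c) and (d) are Lemmas 4.6 and 4.7. □

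We now establish the lemmas.

**Lemma 4.1** *There are a NEXP-complete language $\Lambda$ and a polynomial-time map from words $w$ to shift systems $\Sigma$ with a bounded number of rules and pins, such that:*

- *$\Sigma$ always has a solution with entries in $\{0,\frac12,1\}$;*
- *if $w\in\Lambda$, then $\Sigma$ has a 0-1 solution;*
- *if $\Sigma$ has an integer solution, then $w\in\Lambda$.*

(Proof) By padding, choose a NEXP-complete $\Lambda\subseteq\{0,1\}^*$ accepted in nondeterministic time $2^{O(|w|)}$. Let $r$ be the integer with binary expansion $1w$. There are a constant $c$ and a deterministic one-tape machine such that $w\in\Lambda$ if and only if the machine accepts $1^r\omega$ for some $\omega\in\{\mathtt a,\mathtt b\}^{r^c}$. We may assume that it halts in $r^{O(1)}$ steps on all these inputs and never moves left of its starting cell.

Write the computation as a $W\times W$ table, where $W=r^{O(1)}$ is sufficiently large. Each row is a configuration between two end markers, with the state recorded in the scanned cell. A halting configuration is repeated. Reading the table row by row gives a sequence $\sigma$ over a fixed alphabet, and for a fixed map $\Phi$,
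$$\sigma(t+W)=\Phi(\sigma(t-1),\sigma(t),\sigma(t+1)),\qquad1\le t<W^2-W.$$
Outside the positions of $\omega$, the symbols $\sigma(0),\dots,\sigma(W)$ form at most five constant runs.

Divide the unknowns into a bounded number of arrays of length $W^2$. Two arrays $O$ and $I$ are forced to be identically $0$ and $1$, each by two pins and a rule saying that its second differences vanish. Every other array $U$ has a partner $\bar U$ and the rule $U+\bar U=I+O$.

We say that $U''$ is *between* $U$ and $U'$ when we impose $U+U'=U''+V$ with a new array $V$. For 0-1 entries, such a $V$ exists exactly when each entry of $U''$ equals the corresponding entry of $U$ or of $U'$.

Introduce an array $T$ and an array $C_a$ for each symbol $a$, with the following rules.

1. $T(t+1)+O(t)=T(t)+O(t)$, so that $T$ is constant.
2. $C_a+O=T+O$ on each of the initial runs, where $a$ is the symbol of the run.
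3. $C_{\mathtt a}+C_{\mathtt b}=I+O$ on the positions of $\omega$.
4. $C_a+T=I+O$ everywhere, for each symbol $a$ containing the rejecting state.
5. For each triple $(a_1,a_2,a_3)$ take new arrays $U,U'$. For $1\le t<W^2-W$ require that
   - $U(t)$ is between $C_{a_1}(t-1)$ and $C_{a_2}(t)$;
   - $U'(t)$ is between $U(t)$ and $C_{a_3}(t+1)$;
   - $C_{\Phi(a_1,a_2,a_3)}(t+W)$ is between $U'(t)$ and $T(t)$.

The number of rules depends only on the machine, and their parameters have $O(|w|)$ bits.

Setting all arrays other than $O,I$ equal to $\frac12$ gives a solution. An accepting computation gives a 0-1 solution: take $T=1$, let $C_a$ indicate the positions of $a$, and take minima for $U$ and $U'$.

Conversely, an integer solution is a 0-1 vector. Exchanging every array with its partner preserves the system, so we may assume $T=1$. Rule 3 then selects a word $\omega$. For the computation on $1^r\omega$, rules 2, 3 and 5 give $C_{\sigma(t)}(t)=1$ by induction on $t$. By rule 4 the computation does not reject. □

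Call the rule (2.1) *balanced* if $c_1+c_2=c_3+c_4$.

**Lemma 4.2** *A shift system with $k$ rules and pins and $M$ unknowns can be replaced by one with at most $5k+3$ rules and pins and $O(kM)$ unknowns, all of whose rules are balanced. Solutions of the new system restrict to solutions of the old one. Every old solution extends to a new one using only its own entries and $0$.*

(Proof) Put $J=(4k+1)M$ and use $2J$ unknowns, the first $M$ being the old ones. Two pins and the balanced rule for vanishing second differences force $v=0$ on $[J,2J)$. Equality of two segments in $[0,J)$ is then expressed by the balanced rule
$$v(t+c)+v(t+c'+J)=v(t+c')+v(t+c+J).$$
For the $i$th old rule put $c=(4i-3)M$. Copy its four segments, in order, to the positions starting at $c$, $c+3M$, $c+M$, $c+2M$. Impose the old rule on the copies, where it is balanced. □

From now on $\Sigma$ is the balanced system and $M$ is its number of unknowns, while $k$ and $\varepsilon$ keep their original values. A balanced rule can be written as
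$$v(t+d)-v(t)=v(t+d+e)-v(t+e),\qquad b\le t<b+\ell,\tag{4.1}$$
with $b,d,e\ge0$ and $b+\ell+d+e\le M$. We append the *trivial rule* $(b,\ell,d,e)=(0,M-1,1,0)$. There are now at most $5k+4$ rules and pins. Let $\nu$ be the number of rules.

**Construction of $g_v$.** Write points as $(x,y,u)$. The vector $v$ will be stored twice, in two planes $u=\pm L$, among the second differences of a convex function of $x-y$. Each rule receives its own interval of $x$, on which the two copies are compared.

Let $v\in[0,1]^M$, extended by $0$ to all of $\mathbf{Z}$. Define $A$ and $\gamma$ on $\mathbf{Z}$ by
$$\bigl(A(6t),\dots,A(6t+5)\bigr)=4t\,\mathbf{1}+\bigl(0,\,0,\,v(t),\,2-v(t),\,2,\,2\bigr),\tag{4.2}$$
$$\gamma(0)=0,\qquad\gamma(s+1)-\gamma(s)=A(s).$$
The function $A$ is nondecreasing. If $\gamma_0$ denotes $\gamma$ for $v=\mathbf 0$, then
$$\gamma(6t+3)=\gamma_0(6t+3)+v(t),\qquad\gamma(s)=\gamma_0(s)\quad(s\not\equiv3\bmod 6).\tag{4.3}$$

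Let $\ell_i$ be the length of the $i$th rule, and put
$$x_0=0,\quad x_i=x_{i-1}+6\ell_i,\quad X=x_\nu,\quad Q=6M,\quad R=X+2Q+1,\quad L=5R.$$
Then $R\ge31$. With the $i$th rule $(b,\ell,d,e)$ we associate the numbers
$$y_4=x_{i-1}-6b,\qquad y_3=y_4-6d,\qquad y_2=y_4-6e-Q,\qquad y_1=y_2-6d,$$
whose dependence on $i$ is suppressed. They satisfy $-2Q\le y_1\le y_2<y_3\le y_4\le X$. For $x_{i-1}\le x<x_i$ define
$$
\begin{aligned}
D_0(x,y)&=A(x-y)-A(x-y_4),\\
D_3(x,y)&=A(x-y-Q)-A(x-y_2-Q),\\
D_1(x,y)&=\begin{cases}D_3(x,y)&(y<y_1)\\ D_0(x,\max(y,y_3))&(y\ge y_1),\end{cases}\\
D_2(x,y)&=\begin{cases}D_3(x,y)&(y<y_2)\\ D_0(x,\max(y,y_4))&(y\ge y_2).\end{cases}
\end{aligned}
$$

Let $B$ be the set of lattice points of $[0,X]\times[-R,R]\times[-L,L]$, and put $j(u)=\min(3,\max(0,u))$. On $B$ define
$$F(x,y,u)=\sum_{0\le x'<x}D_{j(u)}(x',y)+\begin{cases}\gamma(-y)&(u\le2)\\ \gamma(-y-Q)&(u\ge3).\end{cases}$$
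By telescoping, there are functions $\alpha^\pm$ such that
$$F=\gamma(x-y)+\alpha^-(x)\quad(u\le0),\qquad F=\gamma(x-y-Q)+\alpha^+(x)\quad(u\ge3).\tag{4.4}$$

Next let $\theta(s)=\max(-3R,\min(3R,s))$, and define $P$ by
$$P(0,u)=0,\qquad P(y+1,u)-P(y,u)=\theta(2y-u).$$
For $|y|\le R$ we have
$$\theta(2y-u)=2y-u\quad(0\le u\le3),\qquad P(y,\pm L)=\mp3Ry.\tag{4.5}$$
Finally set
$$g_v(x,y,u)=F(x,y,u)+R^4P(y,u)+R^8(x^2+u^2)$$
on $B$, and $g_v=+\infty$ elsewhere.

All arguments of $A$ and $\gamma$ used here have absolute value at most $2R$. In that range $|A|\le2R$ and $|\gamma|\le4R^2$. Hence on $B$,
$$|F|\le8R^2,\qquad|F+R^4P|\le4R^6.\tag{4.6}$$

**Construction of $S$.** We specify $6\nu+2$ parallelograms, called *panels*. The two *end panels* consist of the points
$$(x,\,x-s,\,-L)\quad\text{and}\quad(x,\,x-s-Q,\,L),\qquad0\le x\le X,\ \ 0\le s\le Q,$$
respectively. For the $i$th rule consider two paths in the $(y,u)$-plane:
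$$
\begin{aligned}
&(y_3,-L)\to(y_3,1)\to(y_1,1)\to(y_1,L),\\
&(y_4,-L)\to(y_4,2)\to(y_2,2)\to(y_2,L).
\end{aligned}\tag{4.7}
$$
The products of $[x_{i-1},x_i]$ with their six segments are the *side panels* of the rule. On a side panel let $s$ denote whichever of $y,u$ varies.

Thus a function on any panel can be written as $G(x,s)$. Its *excess* on a rectangle $[x,x']\times[s,s']$ is
$$G(x',s)+G(x,s')-G(x,s)-G(x',s'),$$
which equals the sum of its excesses on the unit cells of the rectangle.

The set $S$ consists of the corners of all panels and, for each pinned index $t$, the two *pin segments*
$$\{(0,-s,-L)\mid 6t\le s\le6t+6\},\qquad\{(0,-s-Q,L)\mid 6t\le s\le6t+6\}.$$
Then $S\subseteq B$ and $|S|=O(k)$. Every corner has $x\in\{x_0,\dots,x_\nu\}$ and $y\equiv0\pmod 6$.

**Lemma 4.3** *The value $g_v(x_i,y,u)$ does not depend on $v$ when $y\not\equiv3\pmod6$. All $v$ satisfying the pins give the same restriction $\varphi$ of $g_v$ to $S$. This restriction is integer-valued, has height $O(R^{10})$, and is computable in polynomial time. On $S$, the difference $\varphi-g_{\mathbf 0}$ is a function of $y$ alone and vanishes at the corners.*

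(Proof) Fix $y$, $j$, and an interval $x_{i-1}\le x<x_i$. On this interval $D_j(x,y)=A(x-c)-A(x-c')$, where $c,c'$ are independent of $x$ and $v$ and are congruent to $y$ or $0$ modulo 6. The sum over the interval telescopes to four values of $\gamma$, at arguments congruent to $-y$ or $0$. The first assertion now follows from (4.3).

The only points of $S$ with $y\equiv3\pmod 6$ are the centers of the pin segments. They have distinct $y$-coordinates, and at these points $g_v=g_{\mathbf 0}+v(t)$ with $t$ pinned. So $\varphi$ is well defined and integer-valued, and $\varphi-g_{\mathbf 0}$ is as stated.

Each value of $\varphi$ is obtained from $O(k)$ values of $\gamma_0$ and one value of $P$. These are sums of boundedly many arithmetic progressions and can be evaluated in polynomial time. The height bound follows from (4.6). □

**Lemma 4.4** *For every $v\in[0,1]^M$, the function $g_v$ satisfies (1.2) whenever $\|p-q\|_\infty=2$. In particular, if $\mu v$ is integral, then $\mu g_v$ is integer-valued and integrally convex.*

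(Proof) Let $p,q\in B$ with $\|p-q\|_\infty=2$. For a function $h$, write $E(h)$ for the left side of (1.2) minus the right side. If $p$ and $q$ differ by 2 in $x$ or in $u$, then $E(x^2+u^2)\ge2$. By (4.6), $E(g_v)\ge2R^8-16R^6>0$.

Otherwise we may write $p=(x,y+1,u)$ and $q=(x',y-1,u')$ with $|x-x'|\le1$ and $|u-u'|\le1$. Then $E$ vanishes on functions of $x$ alone or $u$ alone, and
$$E(P)=\theta(2y-u)-\theta(2y-2-u')\ge0.$$
If $u,u'\le0$, then (4.4) gives $E(F)=A(x'-y)-A(x-y-1)\ge0$. The case $u,u'\ge3$ is the same with the arguments shifted by $Q$. In the remaining case $0\le u,u'\le3$. Here $E(P)\ge1$ by (4.5), so $E(g_v)\ge R^4-32R^2>0$.

The last assertion follows from (4.2) and Theorem 1.2. □

**Lemma 4.5** *If $v\in[0,1]^M$ satisfies the rules, then $g_v$ is submodular and has excess zero on every panel. In particular, $\varphi$ has excess zero on every panel.*

(Proof) Fix $x$ with $x_{i-1}\le x<x_i$, and put $s=x-y_4$. Then $6b\le s<6(b+\ell)$. By (4.1) and (4.2),
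$$A(s+6d)-A(s)=A(s+6d+6e)-A(s+6e).$$
Denote this nonnegative number by $D^*$. Thus
$$D_0(x,y_3)=D_3(x,y_1)=D^*,\qquad D_0(x,y_4)=D_3(x,y_2)=0.$$
Both $D_0$ and $D_3$ are nonincreasing in $y$. Also $D_0\ge D_3$, because $A(x-y)\ge A(x-y-Q)$ and $A(s)\le A(s+6e)$. Comparing with the definitions of $D_1$ and $D_2$, we obtain
$$D_1=\mathrm{median}(D_0,D^*,D_3),\qquad D_2=\mathrm{median}(D_0,0,D_3).$$
So all four functions are nonincreasing in $y$, and $D_0\ge D_1\ge D_2\ge D_3$. Since
$$g_v(x+1,y,u)-g_v(x,y,u)=D_{j(u)}(x,y)+R^8(2x+1),\tag{4.8}$$
the mixed second differences of $g_v$ in $(x,y)$ and in $(x,u)$ are nonpositive.

The mixed difference of $P$ in $(y,u)$ is $\theta(2y-u-1)-\theta(2y-u)\le0$, and it equals $-1$ for $u\in\{0,1,2\}$. The corresponding difference of $F$ is at most $32R^2<R^4$ for these $u$, and zero for all others. Hence all mixed differences of $g_v$ in $B$ are nonpositive. On a box this gives (1.1) by summation.

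By (4.4) and (4.5), on an end panel $g_v$ is a function of $x$ plus a function of $s$, so its excess is zero. The value $D_{j(u)}(x,y)$ is $D^*$ at all four vertices of the first path in (4.7), and $0$ at those of the second. Summing (4.8) over $x$ shows that the side panels have excess zero.

The last assertion follows by taking $v=\mathbf 0$ and using Lemma 4.3. □

**Lemma 4.6** *If an integer-valued L♮-convex function $g$ satisfies $|g(\lambda p)-\lambda\mu\varphi(p)|\le\varepsilon\lambda$ for all $p\in S$, then $\Sigma$ has a solution $v$ with $\mu v$ integral.*

(Proof) We shall find a residue class modulo $\lambda$ on which all the required identities hold exactly.

Dilate every panel by $\lambda$. The corners lie in $\mathrm{dom}\,g$, and hence so do all lattice points of the dilated panels. On the end panels write
$$G^-(x,s)=g(x,x-s,-\lambda L),\qquad G^+(x,s)=g(x,x-s-\lambda Q,\lambda L).$$
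Put $A^\pm(s)=G^\pm(0,s+1)-G^\pm(0,s)$ for $0\le s<\lambda Q$. By (1.2), these are nondecreasing integer sequences.

The excess of $g$ on each unit cell is a nonnegative integer. For side panels this follows from (1.1). For end panels it follows from (1.2), applied to $(x+1,y+1,u)$ and $(x,y-1,u)$. By Lemma 4.5 the total excess on a panel is at most $4\varepsilon\lambda$. So each panel has at most $4\varepsilon\lambda$ cells of positive excess. For each such cell $[x,x+1]\times[s,s+1]$, discard the residues of $x$ and $s$ modulo $\lambda$.

Next fix a pinned index $t$ and a sign, and let $A$ on $[6t,6t+5]$ be given by (4.2) with the pinned value. Call the numbers $A^\pm(\lambda j+\tau)$, $0\le\tau<\lambda$, the $j$th block. By the data on the pin segment and (4.5), for $6t\le j\le6t+5$ the mean of this block is within $2\varepsilon$ of the integer
$$\kappa^\pm(j)=\mu\bigl(A(j)\pm3R^5\bigr).$$

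Let $j\in\{6t+1,6t+2\}$. Since the pinned value is 0 or 1, either $A(j)=A(j+1)$ or $A(j)=A(j-1)$. In the first case no entry of the $j$th block exceeds $\kappa^\pm(j)$, for otherwise every entry of the next block would be at least $\kappa^\pm(j+1)+1$. The bound on the mean then shows that at most $2\varepsilon\lambda$ entries of the $j$th block differ from $\kappa^\pm(j)$. The second case is symmetric. Discard the residues $\tau$ of these exceptional entries.

We have discarded at most $8\varepsilon\lambda$ residues for each panel and each pin. Their total number is at most
$$8\varepsilon\lambda\bigl(6(5k+4)+2\bigr)\le448k\varepsilon\lambda<\lambda.$$
Fix a remaining residue $\tau\in\{0,\dots,\lambda-1\}$, and put $a^\pm(j)=A^\pm(\lambda j+\tau)$.

If $x\equiv s\equiv\tau\pmod\lambda$, then every cell in the column of $x$ or the row of $s$ in an end panel has excess zero. Therefore
$$G^\pm(x+1,s+1)-G^\pm(x,s)=A^\pm(s)+\beta^\pm(x),\tag{4.9}$$
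where $\beta^\pm(x)=G^\pm(x+1,0)-G^\pm(x,0)$. The left side is the forward difference of $g$ in its first coordinate.

Consider the $i$th rule. Let $6b\le j<6(b+\ell)$ and $x=\lambda(y_4+j)+\tau$, so that $\lambda x_{i-1}\le x<\lambda x_i$. The cells of the side panels at this $x$ have excess zero. Thus $g(x+1,y,u)-g(x,y,u)$ is constant along each of the two dilated paths (4.7). Evaluating it at their ends by (4.9) gives
$$
\begin{aligned}
a^-(j+6d)+\beta^-(x)&=a^+(j+6d+6e)+\beta^+(x),\\
a^-(j)+\beta^-(x)&=a^+(j+6e)+\beta^+(x).
\end{aligned}
$$
Subtraction eliminates $\beta^\pm$. Hence the nonnegative integers
$$w^\pm(t)=a^\pm(6t+2)-a^\pm(6t+1),\qquad0\le t<M,$$
satisfy
$$w^-(t+d)-w^-(t)=w^+(t+d+e)-w^+(t+e),\qquad b\le t<b+\ell.\tag{4.10}$$

For the trivial rule, (4.10) says that $w^--w^+$ is constant. At a pinned index both $w^-$ and $w^+$ equal $\mu$ times the pinned value, by the choice of $\tau$. So $w^-=w^+$, and (4.10) shows that $w^-/\mu$ is a solution. □

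**Lemma 4.7** *Vectors $z_p$ as in Theorem 2.4(d) can be computed in polynomial time.*

(Proof) Let $v$ be any 0-1 vector satisfying the pins, and let $p=(x,y,u)\in S$. By Lemma 4.4, $h(y')=g_v(x,y',u)$ is convex on the integers of $[-R,R]$.

Suppose first that $y\equiv0\pmod6$. The second difference of $h$ at $y$ equals 2 if $u=\pm L$, by (4.2), (4.4) and (4.5). If $u\in\{1,2\}$, it is at least $2R^4-32R^2\ge2$. Put $\zeta=h(y)-h(y-1)+1$. For $|a-\zeta|\le1$, the maximum of $ay'-h(y')$ is then attained at $y$.

Otherwise $p$ is an inner point of a pin segment, and we put $\zeta=h(y)-h(y-1)$. The slope of $h$ jumps by 2 at both ends of the segment. So for $|a-\zeta|\le1$ the maximum of $ay'-h(y')$ is attained on the segment, and for $a=\zeta$ it is attained at $y$.

In both cases $\zeta$ is independent of $v$ and computable as in Lemma 4.3. By (4.6), $|\zeta|+1\le9R^6$. Define
$$z_p=(2R^8x,\ \zeta,\ 2R^8u).$$
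Let $\|z-z_p\|_\infty\le1$, and let $q=(x',y',u')\in B$ satisfy $\rho=(x'-x)^2+(u'-u)^2\ge1$. By (4.6) and $R\ge31$,
$$g_v(q)-g_v(p)-\langle q-p,z\rangle\ge(R^8-1)\rho-8R^6-18R^7>0.$$
The maximum defining $g_v^\bullet(z)$ is therefore attained on the line $x'=x$, $u'=u$. By the choice of $\zeta$, it is attained at a point of $S$, and at $p$ itself when $z=z_p$.

Thus $g_v^\bullet=\varphi^\bullet$ on $S'$, and $\varphi^\bullet(z_p)=\langle p,z_p\rangle-\varphi(p)$. If $v$ is a solution, then $g_v$ is L♮-convex by Lemmas 4.4 and 4.5 and Theorem 1.1. □
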